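\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\obs}{\varphi}
\newcommand{\bfy}{\mathbf y}
\newcommand{\K}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\supp}{supp}

\title{The area--load law for high-dimensional\\ rough obstacle problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The obstacle problem for an elastic half-space pressed onto a Gaussian rough surface is analyzed. The theories of Bush, Gibson and Thomas and of Persson predict that the true contact area at small load $p$ is proportional to $p/\sigma$, where $\sigma$ is the root mean square slope. Their derivations neglect the interaction of the contacts or use a closure assumption. We prove the law, up to absolute constants, for the exact problem. For isotropic spectra and at every load, the expected contact fraction in the large volume limit lies between $\erf(cp/\sigma)$ and $\erf(Cp/\sigma)$. The constants do not depend on the spectrum, and in particular not on its bandwidth or Hurst exponent. We also obtain bounds on finite domains, exponential tails for the contact pressure, and the corresponding law for a membrane up to the square root of a logarithm. The proofs use that the pressure at a fixed point is a concave function on a convex set of parameters.
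\end{abstract}

\section{Introduction}

Two solids that appear to touch along a surface are in contact only on a small part of it. The size of this part controls friction and wear. The standard explanation of Amontons' law of friction is that it grows linearly with the load \cite{BT,Archard}.

Finding the contact set is an obstacle problem. For a rigid profile $\obs$ depending on a random parameter vector $\bfy$, and a mean load $p>0$, the displacement $u$ and the pressure $P$ satisfy
\begin{equation}\label{eq:VI}
\begin{cases}
u(x,\bfy)\ge\obs(x,\bfy)&\text{for all }x\in D,\\
P(x,\bfy):=(-\Delta)^su(x,\bfy)+p\ge0&\text{for all }x\in D,\\
P(x,\bfy)=0&\text{whenever }u(x,\bfy)>\obs(x,\bfy),
\end{cases}
\end{equation}
where $D$ is a two-dimensional periodic cell. The case $s=1/2$ describes frictionless contact with an elastic half-space, with pressures measured in units of half the contact modulus. The case $s=1$ describes a membrane.

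Eigel, Hei\ss{} and Sch\"utte \cite{EHS} train multi-level neural networks for parametric obstacle problems. Their test case with the most parameters is a membrane over the self-affine surface model of \cite{P05}. Bierig and Chernov \cite{BC} treat the same kind of problem by multi-level Monte Carlo methods. Real surfaces are rough over many decades of length, which is more than such computations resolve. We therefore ask how the expected contact fraction $a$ behaves uniformly in the number of parameters.

For the half-space there are two classical answers. Let $\sigma^2=\E|\nabla\obs|^2$. Asperity models, beginning with \cite{Archard,GW}, replace the surface by bumps that do not interact. In this way Bush, Gibson and Thomas \cite{BGT} found $a\sim\sqrt{\pi/2}\,p/\sigma$ as $p\to0$. Persson \cite{P01} assumed that the pressure performs a Brownian motion, absorbed at zero, as finer scales are added. He obtained
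\begin{equation}\label{eq:persson}
a\approx\erf\big(p/(\sqrt2\,\sigma)\big).
\end{equation}
His assumptions do not hold exactly \cite{MG,DPM}. Simulations nevertheless give $a\approx p/\sigma$ at small loads \cite{HPMR,Challenge}, with a slow decrease of the prefactor as the spectrum broadens \cite{YAM}. A deterministic Weierstrass profile was analyzed in \cite{CDBJ} under an assumption of separated scales. We are not aware of a proof of either inequality in $a\asymp p/\sigma$ for problem \eqref{eq:VI}.

Main contributions:
\begin{itemize}
\item Formula \eqref{eq:persson} is proved up to absolute constants in the argument. For isotropic Gaussian surfaces, $s=1/2$ and every $p>0$, the large volume limit satisfies
\[
\erf(c\,p/\sigma)\le a\le\erf(C\,p/\sigma).
\]
This is Corollary~\ref{cor:main}. In particular, the effect of the bandwidth on the prefactor is bounded.
\item The lower bound holds for every Gaussian spectrum on every cell (Theorem~\ref{thm:lower}). The upper bound holds on finite cells with an explicit finite size term (Theorem~\ref{thm:upper}). For Hurst exponent $H<1$ and cutoff wave number $K$ they give $a\asymp\min\{1,pK^{H-1}\}$ for $p\ge K^{-1-H}$ (Corollary~\ref{cor:affine}).
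\item The contact pressure has a log-concave survival function, and hence an exponential tail bound (Lemma~\ref{lem:three}).
\item For the membrane, the law is proved for every spectrum with explicit constants, up to the square root of a logarithm in the lower bound (Theorem~\ref{thm:membrane}).
\end{itemize}

The lower bound adapts a variational argument for Riesz transforms due to Eiderman, Nazarov and Volberg \cite{ENV}. The upper bound uses the incremental stiffness of the contact set, a notion familiar from \cite{Mignot,Barber}. Both are linked to the random obstacle through classical inequalities for log-concave measures.

\section{Preliminaries}

Let $D=\R^2/(L\mathbb Z)^2$ and $D^*=(2\pi/L)\mathbb Z^2$. We write $\av v$ for the mean of $v$ over $D$, $|E|=\av{1_E}$ for the area fraction of $E\subset D$, and $|x|$ for the distance from $x$ to $0$ in $D$. Set $e_k(x)=e^{ik\cdot x}$ and $\hat v(k)=\av{v\bar e_k}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise, and $\asymp$ means comparability up to such constants. The standard normal distribution function is $\Phi$.

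Let $A=(-\Delta)^s$ and $[v]^2=\sum_{k\in D^*}|k|^{2s}|\hat v(k)|^2$. For $0<s<1$,
\begin{equation}\label{eq:frac}
Av(x)=c_s\int_{\R^2}\frac{2v(x)-v(x+z)-v(x-z)}{|z|^{2+2s}}\dd z,\qquad
[v]^2=c_s\int_{\R^2}\frac{\av{|v(\cdot+z)-v|^2}}{|z|^{2+2s}}\dd z .
\end{equation}
The first formula holds for bounded $v$ of class $C^{2s+\varepsilon}$ near $x$. The second one, or the chain rule if $s=1$, gives
\begin{equation}\label{eq:markov}
[T\circ v]\le[v],\qquad [vw]\le\|w\|_\infty[v]+\|v\|_\infty[w],\qquad \av{v^+Av}\ge[v^+]^2 .
\end{equation}
Here $T$ is $1$-Lipschitz, and $v$ is real in the last inequality.

The Riesz transform $R$ is the vector-valued multiplier $ik/|k|$, set to zero at $k=0$. Both $R$ and its adjoint $R^*$ are of weak type $(1,1)$ and bounded on $L^q$ for $1<q<\infty$, hence also on $L^{2,\infty}$ \cite{Grafakos}. By scaling, the constants do not depend on $L$.

The following facts on log-concave measures are known.

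\begin{lemma}\label{lem:gauss}
Let $\gamma$ be the standard Gaussian measure on $\R^n$ and let $\K$ be closed and convex. Let $F\ge0$ be concave on $\K$ and zero outside, with $0<\int F\dd\gamma<\infty$. Put $\bar F=\int F\dd\gamma/\gamma(\K)$.
\begin{enumerate}[label=(\roman*)]
\item The function $h(t)=\gamma(F\ge t\mid\K)$ is log-concave on $[0,\infty)$ and $h(t)\le e^{1-t/\bar F}$. Moreover $\int F^j\dd\gamma\le j!\,\gamma(\K)\bar F^j$ for $j\in\mathbb N$.
\item Let $Q$ be the probability measure proportional to $F\gamma$, and let $\mathbf b$ be its mean. For every unit vector $\mathbf e$, the variable $\mathbf e\cdot\bfy$ has variance at most $1$ under $Q$, and $Q(\mathbf e\cdot(\bfy-\mathbf b)\ge t)\le e^{-t^2/2}$ for $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $\{(\bfy,t):\bfy\in\K,\ F(\bfy)\ge t\}$ is convex. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $h$ is log-concave. We now argue as in \cite{BMP}. The functions $h$ and $e^{-t/\bar F}$ agree at $0$ and have the same integral. Their difference is therefore first nonnegative and then nonpositive. Integrating it against $jt^{j-1}$ gives the moment bound. Integrating it over $[t,\infty)$ gives $\bar Fh(t+\bar F)\le\int_t^\infty h\le\bar Fe^{-t/\bar F}$.

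(ii) A probability measure with a log-concave density relative to $\gamma$ has covariance at most the identity \cite{BL}. This applies to $Q$ and to all its exponential tilts. Hence the logarithmic moment generating function of $\mathbf e\cdot(\bfy-\mathbf b)$ has second derivative at most $1$, and the tail bound follows.
\end{proof}

\section{Parametric obstacle problem}

From now on $s\in\{1/2,1\}$.

\begin{definition}[Gaussian obstacle]
A \emph{spectrum} is an even, finitely supported function $\lambda:D^*\to[0,\infty)$ with $\lambda_0=0$ and $\lambda\not\equiv0$. Let $\Gamma=\R^{\supp\lambda}$ carry the standard Gaussian measure $\gamma$. Summing over one representative of each pair $\pm k\in\supp\lambda$, define
\[
\obs(x,\bfy)=\sum_{\pm k}\sqrt{2\lambda_k}\,\big(\bfy_k\cos(k\cdot x)+\bfy_{-k}\sin(k\cdot x)\big).
\]
Set $\sigma^2=\E(A\obs(0))^2=\sum_{k\in D^*}|k|^{4s}\lambda_k$. For $s=1/2$ this equals $\E|\nabla\obs(0)|^2$.
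\end{definition}

We identify $\bfy$ with $\obs$. Then $|\bfy|^2=\sum_{k\in\supp\lambda}|\hat\obs(k)|^2/\lambda_k$. Translations and the reflection $x\mapsto-x$ preserve $\gamma$.

\begin{problem}[Variational parametric obstacle problem]\label{prob}
For $p>0$ and $\bfy\in\Gamma$, find the minimizer $u$ of
\[
J(v)=\tfrac12[v]^2+p\av v\qquad\text{over }\{v\in H^s(D):v\ge\obs(\cdot,\bfy)\}.
\]
\end{problem}

The functional is coercive on this set and strictly convex up to constants, and $p>0$ fixes the constant. So there is a unique minimizer, and it solves \eqref{eq:VI}. Let $\Lambda=\{u=\obs\}$ be the contact set.

We use the classical regularity theory for smooth obstacles. For $s=1/2$ one has $u\in C^{1,\alpha}$ for some $\alpha>0$ \cite{Caffarelli,Silvestre}, so $P$ is continuous. For $s=1$ one has $u\in C^{1,1}$ \cite{Friedman}, so $P=(A\obs+p)1_\Lambda$ almost everywhere, and we choose this representative. In both cases $\av P=p$. The quantities of interest are the expected contact fraction and the mean contact pressure,
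\[
a=\E|\Lambda|,\qquad \bar P=p/a .
\]

The contact set may be very irregular in $x$. In the parameter space its structure is simple.

\begin{lemma}[Convexity in the parameters]\label{lem:convex}
Let $\K_p=\{\bfy\in\Gamma:0\in\Lambda\}$.
\begin{enumerate}[label=(\roman*)]
\item If $v\in H^s$, $v\ge\obs$ and $Av+p\ge0$, then $u\le v$. For each $x$, the map $\obs\mapsto u(x)$ is convex and $1$-Lipschitz in the maximum norm.
\item The set $\K_p$ is closed and convex, it contains the ball $\{|\bfy|\le p/\sigma\}$, and $\K_p+\K_{p'}\subset\K_{p+p'}$.
\item On $\K_p$ the function $\bfy\mapsto P(0,\bfy)$ is concave, and $0\le P(0)\le A\obs(0)+p$. Moreover $\gamma(\K_p)=a$ and $\E P(0)=p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call such a $v$ a supersolution and let $w=(u-v)^+$. Since $u-w$ is admissible, $\av{(Au+p)w}\le0\le\av{(Av+p)w}$. By \eqref{eq:markov}, $w$ is constant. Then $J(u-w)=J(u)-pw$ forces $w=0$. Convex combinations of supersolutions are supersolutions for the combined obstacle, and constants may be added to both. This gives the second statement.

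(ii) The set $\K_p$ is the zero set of the nonnegative continuous convex function $u(0)-\obs(0)$. If $|\bfy|\le p/\sigma$, then $|A\obs|\le p$ everywhere, so $u=\obs$. The sum of the solutions for $(\obs,p)$ and $(\obs',p')$ is a supersolution for $(\obs+\obs',p+p')$, which gives the inclusion.

(iii) The two identities follow from translation invariance. For $s=1/2$ and $\bfy\in\K_p$, formula \eqref{eq:frac} reads
\[
P(0)=p+c_{1/2}\int_{\R^2}\frac{2\obs(0)-u(z)-u(-z)}{|z|^3}\dd z .
\]
This is concave by (i), and it is at most $p+A\obs(0)$ since $u\ge\obs$. For $s=1$, the function $P(0)=A\obs(0)+p$ is affine on $\K_p$. It is nonnegative almost everywhere by translation invariance, hence everywhere on $\K_p$ by (ii).
\end{proof}

Define the mean profile around a loaded point and the pressure correlation by
\[
b(x)=\frac1p\,\E[P(0)\obs(x)],\qquad \rho(x)=\E[P(0)P(x)] .
\]
Reflection symmetry shows that $b$ is even. So $\hat b$ is real and $\nabla b(0)=0$.

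\begin{lemma}[Pressure, slope and correlation]\label{lem:three}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The function $t\mapsto\gamma(P(0)\ge t\mid0\in\Lambda)$ is log-concave and at most $e^{1-t/\bar P}$. Moreover $\E P(0)^j\le j!\,p\bar P^{j-1}$ for $j\in\mathbb N$.
\item $\E\big[P(0)|\nabla\obs(0)|^2\big]\le p\,\E|\nabla\obs(0)|^2$.
\item For all $x\in D$,
\[
\rho(x)\le5p\bar P\exp\Big(-\frac18\sum_{k\in\supp\lambda}(1-\cos k\cdot x)\frac{\hat b(k)^2}{\lambda_k}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gauss} to $F=P(0)$. This gives (i). The measure $Q_x=p^{-1}P(x)\gamma$ has mean $b(\cdot-x)$. Under $Q_0$ the vector $\nabla\obs(0)$ has mean $\nabla b(0)=0$, and the variance of each component is at most its variance under $\gamma$. This gives (ii).

For (iii), let $d$ be the distance in $\Gamma$ between the means of $Q_0$ and $Q_x$, so that
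\[
d^2=2\sum_k(1-\cos k\cdot x)\,\hat b(k)^2/\lambda_k .
\]
The bisecting hyperplane, or any hyperplane if $d=0$, splits $\Gamma$ into half-spaces $B_0,B_x$ with $Q_0(B_0)\le e^{-d^2/8}$ and $Q_x(B_x)\le e^{-d^2/8}$. By the Cauchy--Schwarz and H\"older inequalities and by (i),
\[
\E[P(0)P(x)1_{B_0}]\le\big(pQ_0(B_0)\big)^{1/2}\big(\E[P(0)P(x)^2]\big)^{1/2}\le\sqrt6\,p\bar Pe^{-d^2/16}.
\]
The same bound holds on $B_x$, and $2\sqrt6\le5$.
\end{proof}

\section{Contact area}

Sections~\ref{sec:lower} and~\ref{sec:upper} concern the half-space, $s=1/2$.

\subsection{Lower bound}\label{sec:lower}

The nonnegative $C^1$ function $u-\obs$ vanishes on $\Lambda$. Hence
\begin{equation}\label{eq:slope}
\nabla\obs=\nabla u=RP\qquad\text{on }\Lambda .
\end{equation}
The next lemma is deterministic. It says that a pressure carried by a small set creates a large slope on that set.

\begin{lemma}[Slope under a concentrated pressure]\label{lem:riesz}
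Let $P\in L^\infty(D)$ be nonnegative with $\av P=p>0$, and let $P$ vanish outside a measurable set $E$. Then
\[
p\,(1-|E|)^2\le C\,|E|\,\Big(\frac{\av{P|RP|^2}}p\Big)^{1/2}.
\]
\end{lemma}

Appendix~\ref{app} contains the proof.

\begin{theorem}[Lower bound for the contact area]\label{thm:lower}
Let $s=1/2$. For every $L$, every spectrum and every $p>0$,
\[
a\ge c\min\{1,p/\sigma\}.
\]
\end{theorem}

\begin{proof}
Let $Z=(\av{P|\nabla\obs|^2}/p)^{1/2}$. By translation invariance and Lemma~\ref{lem:three}(ii), $\E Z^2\le\sigma^2$. So $Z\le2\sigma$ with probability at least $3/4$. On this event, \eqref{eq:slope} and Lemma~\ref{lem:riesz} with $E=\Lambda$ show that $|\Lambda|\ge1/2$ or $|\Lambda|\ge p/(8C\sigma)$.
\end{proof}

\begin{remark}
If $\obs$ depends on $x_1$ only, there is an explicit bound. For one choice of sign, $P\pm i\partial_1u$ has only nonnegative frequencies, so its cube has mean $p^3$. Taking real parts and expectations gives $\E\av{P^3}=p^3+3\E\av{P|\nabla\obs|^2}\le p^3+3p\sigma^2$. H\"older's inequality then yields $a\ge p/\sqrt{p^2+3\sigma^2}$.
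\end{remark}

\subsection{Upper bound}\label{sec:upper}

The upper bound uses that the roughness is two-dimensional. The following weak form of isotropy suffices.

\begin{definition}[Spread measure]\label{def:spread}
Let $\beta,K>0$. An even probability measure $\mu$ on $\{k\in D^*:|k|\le K\}$ is \emph{$\beta$-spread at scale $K$} if $\check\mu(x):=\sum_k\mu(k)\cos(k\cdot x)$ satisfies
\[
|\check\mu(x)|\le(1+\beta K^2|x|^2)^{-1/4}\qquad\text{for all }x\in D .
\]
\end{definition}

This is the decay of the Fourier transform of a circle. It requires no regularity in the radial direction.

\begin{theorem}[Upper bound for the contact area]\label{thm:upper}
Let $s=1/2$. Suppose that $\lambda\ge\sum_{j=1}^J\alpha_j\mu_j$, where $\alpha_j>0$ and $\mu_j$ is $\beta$-spread at a scale $K_j\ge K_0>0$. Put $\sigma_*^2=\sum_j\alpha_jK_j^2$. Then, for all $p>0$,
\[
a\le C_\beta\Big(\frac p{\sigma_*}+\frac1{(K_0L)^2}\Big),
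\]
where $C_\beta$ depends on $\beta$ only.
\end{theorem}

The second term is the area fraction of a single spot of diameter $1/K_0$.

The proof compares two estimates. Lemma~\ref{lem:three}(iii) says that a pronounced mean profile $b$ forces the correlation $\rho$ to decay. The next lemma says that a small correlation forces a pronounced profile. Put
\[
S(k)=\E|\hat P(k)|^2,\qquad G(k)=\sum_{q\ne k}\frac{S(q)}{|q-k|}.
\]
Then $\rho=\sum_kS(k)e_k$ and $S(0)=p^2$. By Lemma~\ref{lem:three}(i),
\begin{equation}\label{eq:sumS}
\sum_kS(k)=\E P(0)^2\le2p^2/a .
\end{equation}

\begin{lemma}[Mean stiffness]\label{lem:stiff}
There is a function $m:D^*\to[0,\infty)$ such that, for all $k,k'\in D^*$,
\begin{enumerate}[label=(\roman*)]
\item $p\,\hat b(k)\ge\lambda_k\,m(k)$,
\item $\sqrt{m(k+k')}\le\sqrt{m(k)}+\sqrt{m(k')}$,
\item $p\le\sqrt{S(k)}+\sqrt{m(k)G(k)}$.
\end{enumerate}
\end{lemma}

This is also proved in Appendix~\ref{app}.

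\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants in this proof may depend on $\beta$. We may assume that $a(K_0L)^2\ge M$, where $M=M(\beta)\ge4$ is chosen below. Define
\[
g_j=\sum_q\frac{S(q)}{K_j+|q|}>0,\qquad n_j=\frac{\alpha_jp^2}{g_j^2},\qquad \Psi(r)=\sum_jn_j\min\{1,K_j^2r^2\}.
\]
By Definition~\ref{def:spread} there is $\eta=\eta(\beta)\in(0,1)$ such that
\begin{equation}\label{eq:eta}
1-\check\mu_j(x)\ge4\eta\min\{1,K_j^2|x|^2\}.
\end{equation}

\emph{Step 1. The stiffness is large for most wave vectors.}
Fix $j$ and let $\nu$ be the fivefold convolution of $\mu_j$. It is supported in $\{|k|\le5K_j\}$, and
\[
\max_k\nu(k)\le\av{|\check\mu_j|^5}\le C(K_jL)^{-2}.
\]
With \eqref{eq:sumS} this gives $\sum_k\nu(k)S(k)\le Cp^2/M$. It also gives
\[
\sum_{k\ne q}\frac{\nu(k)}{|q-k|}\le\frac C{K_j+|q|}\qquad\text{for all }q\in D^* .
\]
Indeed, for $|q|\ge10K_j$ we have $|q-k|\ge|q|/2$ on the support of $\nu$. For smaller $q$ we use $\sum_{0<|k|\le15K_j}|k|^{-1}\le CL^2K_j$. Consequently $\sum_k\nu(k)G(k)\le Cg_j$.

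Choose $M$ large. By Markov's inequality, outside a set of $\nu$-measure at most $\eta^5$ we have both $S(k)\le p^2/4$ and $G(k)\le Cg_j$. For these $k$, Lemma~\ref{lem:stiff}(iii) gives $m(k)\ge25c_1p^2/g_j$ with some $c_1=c_1(\beta)>0$. Let
\[
Z_j=\{k:m(k)<c_1p^2/g_j\}.
\]
By Lemma~\ref{lem:stiff}(ii), every sum of five elements of $Z_j$ lies in the exceptional set. Hence $\mu_j(Z_j)\le\eta$.

\emph{Step 2. The correlation decays.}
On the support of $\mu_j$ we have $1-\cos k\cdot x\le2\min\{1,K_j^2|x|^2\}$. So \eqref{eq:eta} and Step 1 imply
\[
\sum_{k\notin Z_j}\mu_j(k)(1-\cos k\cdot x)\ge2\eta\min\{1,K_j^2|x|^2\}.
\]
By Lemma~\ref{lem:stiff}(i) and the assumption on $\lambda$,
\[
\sum_{k\in\supp\lambda}(1-\cos k\cdot x)\frac{\hat b(k)^2}{\lambda_k}
\ge\frac1{p^2}\sum_j\alpha_j\sum_k\mu_j(k)(1-\cos k\cdot x)\,m(k)^2\ge2\eta c_1^2\,\Psi(|x|).
\]
With $c_2=\eta c_1^2/4$, Lemma~\ref{lem:three}(iii) yields
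\begin{equation}\label{eq:decay}
\rho(x)\le5p\bar Pe^{-c_2\Psi(|x|)} .
\end{equation}

\emph{Step 3. Summation over the scales.}
Fix a nonzero smooth radial $\chi\ge0$ supported in the disc of radius $1/2$, and let $w=\chi*\chi$. Both $w$ and its Fourier transform are nonnegative. The Fourier transform of $1/|x|$ on $\R^2$ is $2\pi/|q|$. Hence that of $w(K_jx)/|x|$ is at least $c/(K_j+|q|)$. Since $S\ge0$ and $1/K_j\le L/2$, we obtain from \eqref{eq:decay}
\[
g_j\le C\int_{\R^2}\rho(x)\frac{w(K_jx)}{|x|}\dd x\le Cp\bar P\int_0^{1/K_j}e^{-c_2\Psi(r)}\dd r .
\]
For $0\le h\le1$ one has $(\int_0^{r_0}h)^2\le\int_0^{r_0}2r\,h(r)\dd r$. Therefore
\[
\alpha_jK_j^2=\frac{n_jK_j^2g_j^2}{p^2}\le C\bar P^2\int_0^{1/K_j}2n_jK_j^2r\,e^{-c_2\Psi(r)}\dd r .
\]
Now $\Psi'(r)=\sum_j2n_jK_j^2r\,1_{\{r<1/K_j\}}$ for almost every $r$. Summing over $j$ gives
\[
\sigma_*^2\le C\bar P^2\int_0^\infty\Psi'(r)e^{-c_2\Psi(r)}\dd r\le\frac C{c_2}\bar P^2 .
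\]
Since $\bar P=p/a$, the theorem follows.
\end{proof}

The last integral is bounded whatever the function $\Psi$ is. This is why the number of scales does not enter.

\subsection{Large loads}

\begin{lemma}\label{lem:large}
Let $s\in\{1/2,1\}$. For every spectrum and every $p>0$,
\[
\frac{p^2}{p^2+\sigma^2}\le a\le\Phi(p/\sigma).
\]
If $p\ge\sigma$, then also $a\ge\Phi(p/\sigma-1)$.
\end{lemma}

\begin{proof}
Let $Y=A\obs(0)$. By Lemma~\ref{lem:convex}(iii), $\K_p\subset\{Y\ge-p\}$ and
\[
p\le\E[(Y+p)1_{\K_p}]\le\sqrt{a(p^2+\sigma^2)} .
\]
This proves the first statement, and in particular $\gamma(\K_\sigma)\ge1/2$. By Lemma~\ref{lem:convex}(ii), $\K_p$ contains the closed $(p/\sigma-1)$-neighborhood of $\K_\sigma$. By the Gaussian isoperimetric inequality \cite{Borell}, the $t$-neighborhood of a set of measure at least $1/2$ has measure at least $\Phi(t)$.
\end{proof}

\subsection{The membrane}

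For $s=1$, the operator in the rough surface experiments of \cite{EHS,BC}, we have $\sigma^2=\E(\Delta\obs(0))^2$. The pressure is local and the argument is much shorter.

\begin{theorem}[Contact area of a membrane]\label{thm:membrane}
Let $s=1$. For every $L$, every spectrum and every $p>0$,
\[
\frac p{p+\sigma\sqrt{2\log(1+\sigma^2/p^2)}}\le a\le\sqrt{\frac\pi2}\,\frac p\sigma .
\]
\end{theorem}

\begin{proof}
Let $Y=A\obs(0)$, so that $\bar P=\E[Y+p\mid\K_p]$. For $t>0$, Jensen's inequality gives $\exp(t\,\E[Y\mid\K_p])\le e^{t^2\sigma^2/2}/a$. Optimizing in $t$ yields $\bar P\le p+\sigma\sqrt{2\log(1/a)}$. By Lemma~\ref{lem:large}, $1/a\le1+\sigma^2/p^2$, and the lower bound follows.

For the upper bound write $\obs=\obs^\perp+Yw$, where $\obs^\perp$ is independent of $Y$ and
\[
w(x)=\sigma^{-2}\sum_k|k|^2\lambda_k\cos(k\cdot x)\le w(0).
\]
Let $\obs\in\K_p$ and $t\ge0$. Then $u+tw(0)$ is a supersolution for $\obs+tw$ which touches it at $0$. Hence $\obs+tw\in\K_p$. Given $\obs^\perp$, the contact event is therefore empty or of the form $\{Y\ge Y_0\}$, with $Y_0\ge-p$. It follows that
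\[
\bar P\ge\E[Y+p\mid Y\ge-p]\ge\E[Y\mid Y\ge0]=\sigma\sqrt{2/\pi}.
\]
The second inequality holds because $t\mapsto\E[Y-t\mid Y\ge t]$ is nonincreasing for a Gaussian variable.
\end{proof}

\section{Rough surface models}

\subsection{Isotropic surfaces}

Let $\mathcal C:[0,\infty)\to[0,\infty)$ be bounded, piecewise continuous and compactly supported, with
\[
\sigma^2:=\int_{\R^2}|k|^2\,\mathcal C(|k|)\dd k>0 .
\]
On the cell of side $L$ take $\lambda_k=(2\pi/L)^2\mathcal C(|k|)$ for $k\ne0$, and let $a_L$ be the expected contact fraction. The mean square slope on the cell converges to $\sigma^2$ as $L\to\infty$.

\begin{corollary}[Area--load law]\label{cor:main}
Let $s=1/2$. There are absolute constants $c,C>0$ such that, for every such $\mathcal C$ and every $p>0$,
\[
\erf(c\,p/\sigma)\le\liminf_{L\to\infty}a_L\le\limsup_{L\to\infty}a_L\le\erf(C\,p/\sigma).
\]
\end{corollary}

The verification of Definition~\ref{def:spread} is given in Appendix~\ref{app}. For large $L$, the corollary shows that the mean contact pressure is comparable to $p+\sigma$. So it stays of order $\sigma$ however small the load is. By Lemma~\ref{lem:three}(i), the pressure on the contact set has an exponential tail bound on the same scale.

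\subsection{Self-affine surfaces and multi-level decompositions}

Let $L=2\pi$, $H\in[0,1)$, $K\ge3$ and $1\le k_0\le K$. The self-affine spectrum with roll-off $k_0$ and cutoff $K$ is
\begin{equation}\label{eq:affine}
\lambda_k=\max\{|k|,k_0\}^{-2-2H}\qquad\text{for }0<|k|\le K .
\end{equation}
Up to normalization, this is the spectrum used in \cite{P05,EHS}. In \cite{EHS} the amplitudes are fixed once $H$ is drawn and only the phases are random. Here the coefficients are Gaussian.

\begin{corollary}[Self-affine obstacles]\label{cor:affine}
For the spectrum \eqref{eq:affine} the following holds, with constants depending on $H$ only.
\begin{enumerate}[label=(\roman*)]
\item If $s=1/2$ and $p\ge K^{-1-H}$, then $a\asymp\min\{1,pK^{H-1}\}$.
\item If $s=1$ and $\xi:=pK^{H-2}\le1/2$, then $c\,\xi/\sqrt{\log(1/\xi)}\le a\le C\xi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Summation gives $\sigma\asymp K^{2s-H}$. So (ii) follows from Theorem~\ref{thm:membrane}, and the lower bound in (i) from Theorem~\ref{thm:lower}. Let $n=\lfloor K/\sqrt2\rfloor\ge2$ and let $\mu$ be uniform on $\pm\{1,\dots,n\}^2$. For $x\in[-\pi,\pi]^2$,
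\[
|\check\mu(x)|\le\prod_{i=1}^2\Big|\frac{\sin(nx_i/2)}{n\sin(x_i/2)}\Big|\le(1+cK^2|x|^2)^{-1/2}.
\]
Thus $\mu$ is $c$-spread at scale $K$. Moreover $\lambda\ge2n^2K^{-2-2H}\mu$. Theorem~\ref{thm:upper} gives $a\le C(pK^{H-1}+K^{-2})$, and the first term dominates when $p\ge K^{-1-H}$.
\end{proof}

This has a consequence for multi-level methods. Fix $p$, $H$ and $k_0$, let $s=1/2$, and let level $\ell$ resolve the obstacle up to $K=2^\ell$. The contact sets then satisfy $\E|\Lambda_\ell|\asymp2^{-(1-H)\ell}$. So there is $n$, independent of $\ell$, with
\[
\E\,|\Lambda_\ell\setminus\Lambda_{\ell+n}|\ge\tfrac12\,\E|\Lambda_\ell| .
\]
The argument in \cite{EHS} for cheap fine levels rests on small corrections of the displacement. For the contact set, the corrections remain as large as the coarse approximation until the cutoff of the spectrum is resolved.

\section{Conclusion}

For an elastic half-space on an isotropic Gaussian surface, the ratio of load to root mean square slope determines the expected contact area up to absolute constants. The result accounts for all elastic interactions and is uniform in the number of random parameters. The proof uses no geometric information on the free boundary.

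Several questions remain open. We have not determined the best constants, and we do not claim that \eqref{eq:persson} is exact. For a membrane on a self-affine obstacle we have not removed the logarithm from the lower bound. The method needs Gaussian coefficients and translation invariance, so it does not cover fixed amplitudes with random phases or a clamped boundary.

\appendix
\section{Proofs of the contact area estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
The passage to an extremal measure, followed by a maximum principle for its first variation, is taken from \cite{ENV}. By scaling let $L=2\pi$. Fix $\theta>2\av{P|RP|^2}/p$.

\emph{Regularization.}
For $0<\delta<1/2$ let $I_\delta$ be the multiplier $|k|^{-\delta}$, set to zero at $k=0$, and let $R_\delta=RI_\delta$. We have
\[
I_\delta v=\frac{\int_0^\infty t^{\delta/2-1}(e^{t\Delta}v-\av v)\dd t}{\int_0^\infty t^{\delta/2-1}e^{-t}\dd t},\qquad \|e^{t\Delta}v-\av v\|_1\le Ce^{-t}\|v\|_1 .
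\]
So $I_\delta$ is bounded on $L^1$ uniformly in $\delta$. Hence $R_\delta$ and $R_\delta^*$ are of weak type $(1,1)$ uniformly in $\delta$. The kernel of $R_\delta$ is smooth away from $0$ and of size $O(|x|^{\delta-2})$, so it is integrable. Since $R_\delta P\to RP$ in $L^2$, for small $\delta$ we have $\av{P|R_\delta P|^2}\le\theta p/2$.

\emph{An extremal pressure.}
Minimize
\[
\mathcal F(\nu)=\av{\nu|R_\delta\nu|^2}-\theta\av\nu\qquad\text{over }0\le\nu\le P .
\]
On this set, weak-$*$ convergence of $\nu$ implies uniform convergence of $R_\delta\nu$. So a minimizer $\nu$ exists. Put $V=R_\delta\nu$. From $\mathcal F(\nu)\le\mathcal F(P)\le-\theta p/2$ we get
\begin{equation}\label{eq:nu}
p/2\le\av\nu\le p,\qquad \av{\nu|V|^2}\le\theta p,\qquad \av{\nu|V|}\le p\sqrt\theta .
\end{equation}
Define the continuous function
\[
f=|V|^2+2R_\delta^*(\nu V).
\]
For measurable $B$, comparison with $(1-t1_B)\nu$ as $t\downarrow0$ gives $\av{1_B\nu(f-\theta)}\le0$. By continuity, $f\le\theta$ on $\supp\nu$.

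\emph{Maximum principle.}
Let $A_\delta=(-\Delta)^{(1+\delta)/2}$. Outside $\supp\nu$ the functions $V$ and $R_\delta^*(\nu V)$ are smooth, and
\[
A_\delta V=\nabla\nu=0,\qquad A_\delta R_\delta^*(\nu V)=-\operatorname{div}(\nu V)=0 .
\]
By \eqref{eq:frac}, $A_\delta|V|^2\le2V\cdot A_\delta V$. Hence $A_\delta f\le0$ outside $\supp\nu$. If $f$ attains its maximum there, \eqref{eq:frac} shows that $f$ is constant. Since $\supp\nu$ is not empty, in either case $f\le\theta$ on all of $D$.

\emph{A weak $L^2$ bound.}
Let $t^2\ge2\theta$. Where $|V|>t$, the bound $f\le\theta$ gives $|R_\delta^*(\nu V)|>t^2/4$. The weak type inequality and \eqref{eq:nu} yield
\[
|\{|V|>t\}|\le Cp\sqrt\theta/t^2 .
\]
For $t^2<2\theta$ the same estimate follows from $|\{|V|>t\}|\le Cp/t$. Thus $\|V\|_{L^{2,\infty}}^2\le Cp\sqrt\theta$. The function $I_\delta\nu=R^*V$ satisfies a bound of the same form, so
\[
\av{\nu\,I_\delta1_E}=\av{1_E\,I_\delta\nu}\le C\big(|E|\,p\sqrt\theta\big)^{1/2}.
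\]
As $\delta\to0$ we have $I_\delta1_E\to1_E-|E|$ in $L^2$. The minimizers are bounded by $P$ and vanish outside $E$. So the left-hand side equals $\av\nu(1-|E|)+o(1)$, which is at least $\frac p2(1-|E|)+o(1)$. Hence $p(1-|E|)^2\le C|E|\sqrt\theta$. Finally let $\theta$ decrease to $2\av{P|RP|^2}/p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stiff}]
For fixed $\bfy$ and a trigonometric polynomial $w$, define
\[
N(w)=\inf\big\{[v]:v\in H^{1/2}(D;\mathbb C),\ v=w\text{ a.e. on }\{P>0\}\big\}\le[w].
\]
By weak compactness, $N(w)^2=\sup_n\inf_v\big([v]^2+n\av{P|v-w|^2}\big)$. The infimum may be taken over a countable dense set, so $N(w)$ is measurable in $\bfy$. Set
\[
m(k)=\E N(e_k)^2=\E N(\cos k\cdot x)^2+\E N(\sin k\cdot x)^2 .
\]
By \eqref{eq:markov}, projection onto the closed unit disc does not increase $[v]$. So in the definition of $N(e_k)$ we may assume $|v|\le1$.

(ii) Let $v$ and $v'$ be such competitors for $e_k$ and $e_{k'}$. Then $vv'$ is a competitor for $e_{k+k'}$, and $[vv']\le[v]+[v']$ by \eqref{eq:markov}. Take infima and apply Minkowski's inequality.

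(iii) For such a competitor $v$ for $e_k$ we have $|\hat v(0)|\le1$, and therefore
\[
p=\av{P\bar e_kv}=\sum_q\hat v(q)\hat P(k-q)\le|\hat P(k)|+[v]\Big(\sum_{q\ne k}\frac{|\hat P(q)|^2}{|q-k|}\Big)^{1/2}.
\]
Take the infimum over $v$, then expectations, and apply the Cauchy--Schwarz inequality.

(i) Let $\mathcal E(\obs)=J(u)$ be the minimal energy in Problem~\ref{prob}. Let $w$ be real and $\varepsilon>0$, and write the solution for the obstacle $\obs+\varepsilon w$ as $u+\varepsilon v_\varepsilon$. Then $v_\varepsilon\ge w$ on $\Lambda$, and $\|v_\varepsilon\|_\infty\le\|w\|_\infty$ by Lemma~\ref{lem:convex}(i). Expanding $J$ and comparing with the admissible function $u+\varepsilon w$ gives
\begin{equation}\label{eq:taylor}
0\le\varepsilon\av{P|v_\varepsilon-w|}+\frac{\varepsilon^2}2[v_\varepsilon]^2
=\mathcal E(\obs+\varepsilon w)-\mathcal E(\obs)-\varepsilon\av{Pw}\le\frac{\varepsilon^2}2[w]^2 .
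\end{equation}
Hence $\mathcal E$ is convex on $\Gamma$ with a globally Lipschitz gradient, and its derivative in direction $w$ is $\av{Pw}$.

By \eqref{eq:taylor}, $v_\varepsilon$ is bounded in $H^{1/2}$ and $\av{P|v_\varepsilon-w|}\to0$. Every weak limit of $v_\varepsilon$ therefore equals $w$ almost everywhere on $\{P>0\}$, and $\liminf[v_\varepsilon]\ge N(w)$. At every point where $\mathcal E$ is twice differentiable, hence almost everywhere in $\Gamma$, \eqref{eq:taylor} shows that its second derivative in direction $w$ is at least $N(w)^2$.

Let $\lambda_k>0$, and let $\partial_{\pm k}$ denote the derivative in $\bfy_{\pm k}$. By translation invariance, $p\,\hat b(k)=\E\big[\hat\obs(k)\overline{\hat P(k)}\big]$, and this number is real. Gaussian integration by parts gives
\[
2p\,\hat b(k)=\E\big[\bfy_k\partial_k\mathcal E+\bfy_{-k}\partial_{-k}\mathcal E\big]=\E\big[\partial_k^2\mathcal E+\partial_{-k}^2\mathcal E\big]\ge2\lambda_k\,m(k).
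\]
If $\lambda_k=0$, both sides of (i) vanish.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose a smooth radial function $\mathcal C'$ on $\R^2$, vanishing near $0$, with
\[
0\le\mathcal C'(k)\le\mathcal C(|k|),\qquad \int|k|^2\mathcal C'(k)\dd k>\sigma^2/2 .
\]
A smooth radial dyadic partition of unity writes $\mathcal C'$ as a finite sum of nonzero functions $\mathcal C_j\ge0$ supported in $\{K_j/4\le|k|\le K_j\}$. Write $(2\pi/L)^2\mathcal C_j|_{D^*}=\alpha_j\mu_j$ with probability measures $\mu_j$. Then $\lambda\ge\sum_j\alpha_j\mu_j$, and $\sum_j\alpha_jK_j^2\ge\sigma^2/2$ for large $L$.

We show that $\mu_j$ is spread with an absolute constant. Let $F_j(x)=\int\mathcal C_j(k)e^{ik\cdot x}\dd k\big/\int\mathcal C_j$. This is an average of the Bessel functions $J_0(r|x|)$ over $r\in[K_j/4,K_j]$. We have $J_0(z)=1-z^2/4+O(z^4)$ near $0$, $|J_0(z)|<1$ for $z>0$, and $J_0(z)=O(z^{-1/2})$ at infinity. Hence there is an absolute $\beta>0$ such that
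\[
|F_j(x)|\le(1+2\beta K_j^2|x|^2)^{-1/4}.
\]
By Poisson summation,
\[
\check\mu_j(x)=\sum_{n\in\mathbb Z^2}F_j(x+nL)\Big/\sum_{n\in\mathbb Z^2}F_j(nL).
\]
Since $F_j$ is a Schwartz function, $\check\mu_j-F_j$ is $O(L^{-1})$ in $C^2([-L/2,L/2]^2)$, with a constant depending on $\mathcal C_j$. This difference is even and vanishes at $0$, so it is $O(L^{-1}\min\{1,|x|^2\})$. On the same square,
\[
(1+\beta K_j^2|x|^2)^{-1/4}-(1+2\beta K_j^2|x|^2)^{-1/4}\ge c_j\min\{|x|^2,L^{-1/2}\}
\]
with $c_j>0$ independent of $L\ge1$. Thus every $\mu_j$ is $\beta$-spread at scale $K_j$ once $L$ is large.

Put $\xi=p/\sigma$ and let $a_\infty$ be a limit point of $a_L$. The finite size term in Theorem~\ref{thm:upper} tends to zero. Together with Theorem~\ref{thm:lower} and Lemma~\ref{lem:large}, this gives
\[
c\min\{1,\xi\}\le a_\infty\le\min\{C\xi,\Phi(\xi)\},\qquad a_\infty\ge\Phi(\xi-1)\quad\text{for }\xi>1 .
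\]
Recall that $\erf(z)=2\Phi(\sqrt2z)-1$. For a small absolute $c'$, the value $\erf(c'\xi)$ is at most $c\min\{1,\xi\}$ when $\xi\le4$, and at most $\Phi(\xi-1)$ when $\xi\ge4$. For a large absolute $C'$, the value $\erf(C'\xi)$ is at least $C\xi$ when $\xi\le1/C'$, and at least $\Phi(\xi)$ when $\xi\ge1/C'$. Hence $\erf(c'\xi)\le a_\infty\le\erf(C'\xi)$.
\end{proof}

\end{document}
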